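# The Information Cost of Alignment in Open-Set Heterogeneous Domain Adaptation: Theoretical Analysis and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for open-set heterogeneous domain adaptation (OSHeDA) map two feature spaces into one representation, in which each known class should have the same law in both domains. We ask how much label information this requirement destroys when data and model capacity are unlimited. Suppose every known class can be predicted with cross-entropy at most $\epsilon_s$ bits in the source and $\epsilon_t$ bits in the target. We prove that alignment within total variation $\tau$ can be guaranteed at a cross-entropy independent of the number $K$ of classes if and only if $\Phi(\epsilon_s)+\Phi(\epsilon_t)<1+\tau$. Here $\Phi$ is the piecewise linear function through the points $(\log_2 k,\,1-1/k)$. Beyond this boundary the cost can be of order $\log K$. For exact alignment with $\epsilon_s=\epsilon_t=\epsilon$, the boundary is one bit. The worst-case cost is then $2\epsilon+O(\epsilon^2)$ near zero and $\log_2\frac1{1-\epsilon}+O(1)$ for all $\epsilon<1$. Our encoders are explicit and nearly preserve the loss on the unknown class.

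## 1 Introduction

In OSHeDA, a source and a target domain have different feature spaces, and the target also contains classes that the source lacks. Pham et al. (2024) learn one encoder for each domain and a shared classifier, trained with cross-entropy. Their learning bound charges for the Jensen–Shannon (JS) divergence between the joint laws of representation and label on the known classes. Their algorithm therefore tries to give each known class the same representation law in both domains.

It is not clear that a useful representation of this kind exists. Arrange an even number $K$ of diagnoses on a cycle. Suppose a digital ECG identifies the diagnosis up to the pairs $\{1,2\},\{3,4\},\dots$, and a paper ECG identifies it up to $\{2,3\},\{4,5\},\dots$. Each format loses only one bit. In an aligned representation, however, classes 1 and 2 must have the same law because of the source, classes 2 and 3 because of the target, and so on. All $\log_2K$ bits are lost.

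This leads to our question: **how informative must two heterogeneous domains be for an informative aligned representation to exist, and how much does it lose?** Our contributions are the following.

- We find the exact boundary between a bounded and an unbounded cost of alignment, for every tolerance (Theorem 1). The ECG example lies on this boundary.
- We show that small cross-entropies add under exact alignment, with an explicit second-order correction (Theorem 2). When both are at most one bit, we determine the worst-case cost up to an additive constant (Theorem 3).
- We give an encoder that attains these upper bounds. It yields a guarantee on the OSHeDA target error and an approximate inclusion–exclusion inequality for Blackwell redundancy.

## 2 Related Works

**Learning bounds for adaptation.** Bounds for open-set and heterogeneous adaptation (Fang et al. 2021, 2022; Pham et al. 2024) hold for a given representation and leave open how small they can be made. Zhao et al. (2019) show that aligning *marginal* laws is costly under label shift. Tachet des Combes et al. (2020) study class-conditional alignment as a remedy. We measure the cost of that remedy, which arises even without label shift.

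**Common garblings.** An exactly aligned representation is a common garbling of two experiments (Blackwell 1953). A best common garbling exists for two classes, but need not exist for three or more (Bertschinger and Rauh 2014). The closest work to ours is that of Kolchinsky (2022), who defines *Blackwell redundancy* as the largest label information in a common garbling. He computes it by vertex enumeration, bounds it above by the information in either experiment, and shows that inclusion–exclusion can fail. Later work treats a bottleneck relaxation and Gaussian systems (Kolchinsky 2024, 2026). We know of no earlier bound, for general experiments, on the information lost that is independent of $K$.

**Equalized odds.** Exact alignment of predictions is the equalized odds condition of Hardt, Price, and Srebro (2016). Putzel and Lee (2022) and Xian and Zhao (2024) compute multiclass solutions by linear programming. These methods optimize within the constraint rather than bound its information cost. Proposition 1 shows that post-processing hard labels cannot give our guarantees.

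**Tools.** The function $\Phi$ gives the largest Bayes error compatible with a given conditional entropy (Kovalevsky 1968; Hellman and Raviv 1970; Feder and Merhav 1994). Lemma 1(a) is a class-by-class form of that fact. Hiding a path among independent decoys resembles the spine construction of Lyons, Pemantle, and Peres (1995). Lemma 4 is a standard first-moment argument for expansion (see Hoory, Linial, and Wigderson 2006).

## 3 Problem Formulation

**Notations.** Logarithms are in base 2. For a domain $d\in\{s,t\}$, we write $\bar d$ for the other domain. The label spaces are $\mathcal Y^s=\{1,\dots,K\}$ and $\mathcal Y^t=\mathcal Y^s\cup\{unk\}$. The feature spaces $\mathcal X^s,\mathcal X^t$ are arbitrary and unrelated. We write $\lambda=P_t(Y\in\mathcal Y^s)$, and $\mathrm E(P_d,q)$ for the expected cross-entropy of a classifier $q$ in domain $d$.

**OSHeDA setup.** A classifier $q_d:\mathcal X^d\to\Delta(\mathcal Y^d)$ has class-wise loss
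$$\ell_d(y)=\mathbb E_{P_d}\Big[\log\frac1{q_d(y\mid X_d)}\,\Big|\,Y=y\Big].$$
A problem has *level* $(\epsilon_s,\epsilon_t)$ if there are classifiers $q_s,q_t$ with $\ell_d(y)\le\epsilon_d$ for both $d$ and all known $y$. Nothing is assumed about the unknown class.

**Representation learning.** A *model* consists of possibly randomized encoders $f_s,f_t$ into a common space $\mathcal Z$ and a classifier $h:\mathcal Z\to\Delta(\mathcal Y^t)$. For $\tau\in[0,1]$, it is *$\tau$-aligned* if
$$\mathrm{TV}\big(P_s(Z\mid Y=y),\,P_t(Z\mid Y=y)\big)\le\tau\qquad\text{for all }y\in\mathcal Y^s .$$
Its *cost* is the maximum of $\mathbb E_{P_d}[\log(1/h(y\mid Z))\mid Y=y]$ over both domains and all known $y$. Replacing $Z$ by $h(Z)$ preserves alignment and cost, so the simplex always suffices as a representation space. We study
$$F_\tau(\epsilon_s,\epsilon_t)=\sup_{\text{problems of level }(\epsilon_s,\epsilon_t)}\ \ \inf_{\tau\text{-aligned models}}\ \text{cost},$$
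where the supremum ranges over all $K$.

When the known classes have the same priors in both domains, $\tau=0$ is the case in which the JS terms in Theorem 1 of Pham et al. (2024) vanish. Their bound then equals the target error.

## 4 Theoretical Analysis

Let $\Phi:[0,\infty)\to[0,1)$ be the piecewise linear function with $\Phi(\log k)=1-1/k$ for $k=1,2,\dots$. In particular, $\Phi(u)=u/2$ on $[0,1]$. Put
$$\eta_\tau=1+\tau-\Phi(\epsilon_s)-\Phi(\epsilon_t),\qquad \eta=\eta_0 .$$
The proofs are in Appendix A.

### 4.1 When alignment has a bounded cost

**Theorem 1.** *For all $\epsilon_s,\epsilon_t\ge0$ and $\tau\in[0,1]$:*

1. *If $\eta_\tau>0$, then $\log(1/\eta_\tau)\le F_\tau(\epsilon_s,\epsilon_t)<\infty$.*
2. *If $\eta_\tau\le0$, then $F_\tau(\epsilon_s,\epsilon_t)=\infty$.*
3. *If $\eta_\tau<0$, then for arbitrarily large $K$ there is a problem of level $(\epsilon_s,\epsilon_t)$ in which every $\tau$-aligned model has cost at least $\frac13|\eta_\tau|\log K$.*

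**Remark 1.** For $\tau=0$, the boundary is the polygonal curve through the points $(2/k,\log k)$, $k\ge2$, together with its mirror image. Thus a target that narrows the label to $k$ candidates is guaranteed to be compatible with the source precisely when the source loses less than $2/k$ bits per class. The order $\log K$ in part 3 is the largest possible, since a constant representation has cost $\log K$.

**Remark 2.** The lower bounds use uniform priors and need only the distance between the joint laws of $(Z,Y)$. Pinsker's inequality gives $\mathrm{TV}^2\le2\ln2\cdot\mathcal D_{JS}$, with $\mathcal D_{JS}$ in bits. So in the problems of part 3, every model has either cost $\Omega(\log K)$ or joint JS divergence above $\tau^2/(2\ln2)$. More data or larger networks cannot change this.

### 4.2 The cost of exact alignment

**Theorem 2.** *If $\eta>0$, then*
$$\epsilon_s+\epsilon_t\ \le\ F_0(\epsilon_s,\epsilon_t)\ \le\ \epsilon_s+\epsilon_t+\frac{\Phi(\epsilon_s)\,\epsilon_t+\Phi(\epsilon_t)\,\epsilon_s}{\eta}.$$

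For $\epsilon_s,\epsilon_t\le1$, the last term equals $2\epsilon_s\epsilon_t/(2-\epsilon_s-\epsilon_t)$. It is of second order for small losses. Near the boundary, a different classifier does exponentially better.

**Theorem 3.** *If $\epsilon_s,\epsilon_t\le1$ and $\epsilon_s+\epsilon_t<2$, then*
$$\log\frac{2}{2-\epsilon_s-\epsilon_t}\ \le\ F_0(\epsilon_s,\epsilon_t)\ \le\ \log\frac{2}{2-\epsilon_s-\epsilon_t}+20 .$$

**Remark 3.** The class-wise hypothesis cannot be replaced by an average. Take two equally frequent classes and a rare third class. Let the third look exactly like the first in the source and exactly like the second in the target. Both average losses tend to zero with the prior of the rare class, yet exact alignment makes $Z$ independent of $Y$. This is the familiar fragility of common information (Gács and Körner 1973).

### 4.3 Consequences for OSHeDA

**Corollary 1.** *Let $q_s,q_t$ witness level $(\epsilon,\epsilon)$ with $\epsilon<1$, and put $\theta=1+\frac{\epsilon}{2(1-\epsilon)}$. There is an exactly aligned model whose loss is at most $\theta(\ell_s(y)+\ell_t(y))$ on each known class $y$, and at most $\theta\,\ell_t(unk)$ on the unknown class. If the known-class priors agree, then*
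$$\mathrm E(P_t,h\circ f_t)\le\theta\big(\mathrm E(P_t,q_t)+\lambda\,\mathrm E(P_s,q_s)\big).$$

**Remark 4.** In the example proving the lower bound of Theorem 2, no exactly aligned model beats the right side with $\theta=1$. Alignment can therefore transfer the whole of the source's loss to the target. In contrast, it barely affects the detection of unknown classes.

The same model bounds the Blackwell redundancy $I_\cap$, the supremum of $I(Y;Z)$ over common garblings $Z$ of $X_s$ and $X_t$.

**Corollary 2.** *Let $X_s,X_t$ be two observations of a finite label $Y$ whose Bayes posteriors have class-wise loss at most $\epsilon<1$. Then*
$$I_\cap\ \ge\ I(Y;X_s)+I(Y;X_t)-H(Y)-\frac{\epsilon}{2(1-\epsilon)}\big(H(Y\mid X_s)+H(Y\mid X_t)\big).$$

Finally, these guarantees require soft predictions.

**Proposition 1.** *For $\epsilon\in(0,1]$ and $K\ge3$, there is a problem of level $(0,\epsilon)$ in which every model whose target encoder factors through a hard label has cost at least $\frac\epsilon2\log(K-2)$. By Theorem 2, $F_0(0,\epsilon)=\epsilon$.*

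## 5 Methodology

Each encoder makes a guess and then imitates the mistakes of the other domain. An imitated mistake must be imitated in turn, which produces a trail of alternating mistakes. The encoder also records the soft predictions along this trail, hidden among decoys. This lets the classifier undo the mistakes without paying $\log K$ bits for each.

### 5.1 Guesses

Fix classifiers $q_d$ and *guessing rules* $g_d$, which map a probability vector on $\mathcal Y^d$ to a random label in $\mathcal Y^d$. Given $Y=y$ in domain $d$, let $Q=q_d(X_d)$ and $G\sim g_d(\cdot\mid Q)$. Define

- $\delta_d(y)=P(G\ne y)$;
- $\mu_d^y$, the law of $Q$ given $G=y$;
- $\nu_d^y$, the law of $(Q,G)$ given $G\ne y$.

Laws conditioned on null events are arbitrary. Source predictions give probability zero to $unk$. By convention, $\delta_s(unk)=\ell_s(unk)=0$, and $\mu_s^{unk}$ is the point mass at the vector that is certain of $unk$.

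Assume that $\delta_d(y)\le\delta_d<1$ for all known $y$, where $\delta_s+\delta_t<1+\tau$. Put $\delta_d^\tau(y)=(\delta_d(y)-\tau)_+$ and
$$p_d(y)=\frac{\delta^\tau_{\bar d}(y)}{1-\delta_d(y)}\quad(y\in\mathcal Y^s),\qquad p_d(unk)=0 .$$
Then every $p_d(y)$ is at most $p:=\max_d(\delta_{\bar d}-\tau)_+/(1-\delta_d)<1$.

### 5.2 Encoders

A *trail* is a sequence of steps $(d_k,Q_k,y_k)_{k=1}^n$ with alternating domains. The *continuation rule* acts after step $k$. With probability $p_{d_k}(y_k)$, it sets $d_{k+1}=\bar d_k$ and draws $(Q_{k+1},y_{k+1})\sim\nu_{d_{k+1}}^{y_k}$. Otherwise it stops. The expected length is thus at most $1/(1-p)$.

The *record* of a trail is $Z=(y_n,T)$. Here $T$ is a table of probability vectors $T[m,d,y]$, indexed by $m\ge1$, $d\in\{s,t\}$ and $y\in\mathcal Y^t$, with
$$T[n-k+1,\,d_k,\,y_k]=Q_k\qquad(k=1,\dots,n).$$
Every other entry $T[m,d,y]$ is a *decoy*, drawn independently from $\mu_d^y$. The empty trail at $y_0$ has record $(y_0,T)$ with decoys only.

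**Algorithm 1 (encoder $f_d$ on input $x$).**

1. Set $d_1=d$ and $Q_1=q_d(x)$, and draw $y_1\sim g_d(\cdot\mid Q_1)$.
2. Extend the trail by the continuation rule until it stops.
3. Output its record.

### 5.3 Classifiers

Both classifiers walk backward through the record $Z=(z,T)$. In each case, $h(\cdot\mid Z)$ is the law of the walk's output. A walk that is undefined or never halts outputs label 1.

**Classifier $h_1$.** Draw $A_s\sim T[1,s,z]$ and $A_t\sim T[1,t,z]$ independently. If both equal $z$, output $z$. If exactly one, say $A_d$, differs from $z$, move to $A_d$ using domain $d$. Suppose the $m$-th move used domain $d$ and reached $y$. Draw $A\sim T[m+1,\bar d,y]$. Output $y$ if $A=y$, and otherwise move to $A$ using $\bar d$.

**Classifier $h_2$.** Draw a length $n\ge0$ with probability $\pi(n)=\eta(1+\eta)^{-n-1}$, and draw a starting domain uniformly. Make $n$ moves from $z$ with alternating domains, and output the final label. The $m$-th move, from label $y$ using domain $d$, is drawn from $T[m,d,y]$ conditioned on differing from $y$.

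## 6 Conclusion

The worst-case information cost of alignment is bounded on one side of an explicit curve and unbounded on and beyond it. Well inside the curve, the losses of the two domains add.

Our results concern population distributions and allow randomized encoders. We give no finite-sample guarantees or experiments. When one loss exceeds one bit, we locate the boundary exactly, but bound the growth of $F_0$ near it only between $\log(1/\eta)$ and $O((\epsilon_s+\epsilon_t)/\eta)$.

## Appendix A: Proofs

### A.1 Additional Lemmas

Let $L_k$ be the affine function that agrees with $\Phi$ on $[\log k,\log(k+1)]$.

**Lemma 1.** *For a probability vector $q$, write $u_y=\log(1/q(y))$.*

*(a) For each $k\ge1$, there is a guessing rule with $1-g(y\mid q)\le L_k(u_y)$ for all $q$ and $y$.*

*(b) There is a guessing rule such that, whenever $q(y)>0$,*
$$\sum_{y'\ne y}g(y'\mid q)\Big(2+\frac18\log\frac{1-q(y')}{q(y)}\Big)\le u_y .$$

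**Proof of Lemma 1.** Below we specify lower bounds on $g$ that sum to at most one. Leftover mass goes to the first most probable label.

(a) We need $\sum_y(1-L_k(u_y))_+\le1$. Suppose $j\ge1$ terms are positive. By Jensen's inequality, their $u_y$ have mean at least $\log j$. Concavity of $u\mapsto1-2^{-u}$ gives $L_k(\log j)\ge1-1/j$ for every integer $j$. The sum is therefore at most $j(1-L_k(\log j))\le1$.

(b) Put $c=1/8$ and $S=\{y:(1-c)u_y<2\}$. For $y\notin S$, every rule works, because the left side is at most $2+cu_y\le u_y$. If $|S|\le1$, guess a most probable label.

Otherwise, for $y\in S$ set
$$x_y=\max_{y'\in S\setminus\{y\}}\log\frac{1-q(y')}{q(y)}\in[0,u_y],\qquad b_y=\frac{u_y}{2+cx_y}.$$
Any $g$ supported on $S$ with $g(y\mid q)\ge1-b_y$ works. It remains to show that $\sum_{y\in S}(1-b_y)_+\le1$.

Suppose $|S|=j\ge3$. On $S$ we have $2+cx_y\le2/(1-c)$, so $b_y\ge(1-c)u_y/2$. This lower bound is less than one. By Jensen's inequality, the sum is at most $j-\frac7{16}j\log j$. This is less than $0.93$ for $j=3$, equals $0.5$ for $j=4$, and is negative for $j\ge5$.

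Suppose $S=\{1,2\}$. We may assume $b_1,b_2<1$, since otherwise the claim is immediate. Then $2b_y=u_y-cx_yb_y\ge u_y-cx_y$, so
$$2(b_1+b_2)\ge\phi(q(1))+\phi(q(2)),\qquad \phi(r)=(1-c)\log\frac1r+c\log\frac1{1-r}.$$
The function $\phi$ is convex, decreases on $(0,\frac12]$, and has $\phi(\frac12)=1$. Since $q(1)+q(2)\le1$, we obtain $b_1+b_2\ge1$. ∎

Taking expectations in (a), with $k$ chosen so that $L_k(\epsilon_d)=\Phi(\epsilon_d)$, gives
$$\delta_d(y)\le\Phi(\epsilon_d)\qquad(y\in\mathcal Y^s).\tag{1}$$

**Lemma 2.** *Let $R^y_\emptyset$ be the law of the record of the empty trail at $y$. Let $R_d^y$ be the law of the record of a trail that starts with a $d$-step drawn from $\nu_d^y$ and then follows the continuation rule. For $y\in\mathcal Y^d$, Algorithm 1 satisfies*
$$P_d(Z\mid Y=y)=\delta_d(y)R_d^y+\delta^\tau_{\bar d}(y)R^y_{\bar d}+\big(1-\delta_d(y)-\delta^\tau_{\bar d}(y)\big)R^y_\emptyset .\tag{2}$$
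*In particular, the encoders are $\tau$-aligned.*

**Proof of Lemma 2.** With probability $\delta_d(y)$ the first guess is wrong, and the record has law $R_d^y$.

Otherwise $y_1=y$, and $Q_1\sim\mu_d^y$ is independent of the later steps. If the trail has $n$ steps, the later ones occupy depths $n-1,\dots,1$, exactly as in their own record. The vector $Q_1$ is written at $T[n,d,y]$, where that record has an independent decoy of law $\mu_d^y$. Deleting the first step therefore leaves the law of the record unchanged.

What remains starts with a $\bar d$-step with total probability $(1-\delta_d(y))p_d(y)=\delta_{\bar d}^\tau(y)$, and is otherwise empty. This proves (2).

For a known $y$, the source and target weights on $(R_s^y,R_t^y,R_\emptyset^y)$ differ by $(a,-b,b-a)$ with $a,b\in[0,\tau]$. The total variation is at most $\max(a,b)\le\tau$. ∎

From now on we analyze records through the trails in (2). They start at the true label $y_0$ and satisfy $y_k\ne y_{k-1}$ at every step.

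**Lemma 3.** *The model with classifier $h_1$ has cost bounded in terms of $\epsilon_s,\epsilon_t,\delta_s,\delta_t,\tau$ alone. If $\tau=0$, its loss on any class $y\in\mathcal Y^t$ is at most*
$$\ell_s(y)+\ell_t(y)+\delta_s(y)V_s+\delta_t(y)V_t,\qquad V_d=\frac{(1-\delta_{\bar d})\epsilon_{\bar d}+\delta_{\bar d}\,\epsilon_d}{1-\delta_s-\delta_t}.\tag{3}$$

**Proof of Lemma 3.** The value $h_1(y_0\mid Z)$ is at least the probability that the walk retraces the trail and halts at $y_0$. For $n\ge1$, this probability is
$$T[1,\bar d_n,y_n](y_n)\cdot\prod_{k=1}^nQ_k(y_{k-1})\cdot T[n+1,\bar d_1,y_0](y_0).$$
For $n=0$, it is $T[1,s,y_0](y_0)\,T[1,t,y_0](y_0)$. All table entries displayed here are decoys. We charge each factor its negative logarithm.

Split $\ell_d(y)=\alpha_d(y)+\beta_d(y)$ into the contributions of $\{G=y\}$ and $\{G\ne y\}$. A $d$-decoy at $y$ has mean charge $\alpha_d(y)/(1-\delta_d(y))$. A $d$-step from $y$ has mean charge $\beta_d(y)/\delta_d(y)$. Only a $t$-step can end at $unk$, and the trail then stops with no further charge.

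Let $\bar\epsilon=\max_d\epsilon_d$ and $\bar\delta=\max_d\delta_d$. For a known $y_0$, the first step and the decoys at $y_0$ have total mean charge at most $2\bar\epsilon/(1-\bar\delta)$. After each step, the next charge has mean at most $\bar\epsilon/(1-\bar\delta)$. Hence the cost is at most
$$\frac{\bar\epsilon}{1-\bar\delta}\Big(2+\frac1{1-p}\Big).$$

Now let $\tau=0$. Let $U_d$ be the maximum, over the labels at which a $d$-step can end, of the mean charge remaining after that step. It is finite by the preceding argument. At a known label $y$, this mean is at most
$$\frac{\beta_{\bar d}(y)+\delta_{\bar d}(y)U_{\bar d}}{1-\delta_d(y)}+\frac{1-\delta_d(y)-\delta_{\bar d}(y)}{1-\delta_d(y)}\cdot\frac{\alpha_{\bar d}(y)}{1-\delta_{\bar d}(y)}\ \le\ \frac{\epsilon_{\bar d}+\delta_{\bar d}U_{\bar d}}{1-\delta_d}.$$
Thus $(1-\delta_d)U_d\le\epsilon_{\bar d}+\delta_{\bar d}U_{\bar d}$ for both $d$. Substituting one inequality into the other gives $U_d\le V_d$.

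At $y_0=y$, the $d$-decoy is charged exactly when the trail does not start with a $d$-step. This has probability $1-\delta_d(y)$, so the decoy contributes $\alpha_d(y)$. A first $d$-step contributes $\beta_d(y)$, and what follows it contributes at most $\delta_d(y)V_d$. Summing over $d$ gives (3). ∎

**Lemma 4.** *Fix positive integers $k_1,\dots,k_4$ and $\gamma\in(0,1)$. There are $c,C>0$ with the following property. For all large $K$ divisible by every $k_j$, there are partitions $\Pi_j$ of $\{1,\dots,K\}$ into blocks of size $k_j$, and a set $E$ with $|E|\le C$, such that*
$$\sigma(S):=\sum_j\sum_{B\in\Pi_j}(|B\cap S|-1)_+\ \le\ (1+\gamma)|S|-1$$
*for every nonempty $S$ that is disjoint from $E$ and has $|S|\le cK$.*

**Proof of Lemma 4.** Choose the partitions independently and uniformly. Put $D=\sum_jk_j$, and fix $S$ of size $n\le K/(2D)$.

Expose each partition by repeatedly taking an unassigned element of $S$ and drawing its block-mates one at a time. There are at most $Dn$ draws in total. Given the past, each lands in $S$ with probability at most $2n/K$. The number that do so is $\sigma(S)$. Hence $P(\sigma(S)\ge r)\le2^{Dn}(2n/K)^r$.

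There are at most $(eK/n)^n$ sets of size $n$. For $a\ge0$, the expected number with $\sigma(S)\ge(1+a)n$ is therefore at most
$$\big(2^{D+1}e\,(2n/K)^a\big)^n .$$

First take $a=\gamma/2$, and choose $c\le1/(2D)$ so small that this is at most $4^{-n}$ for $n\le cK$. With probability at least $2/3$, every nonempty set of size $n\le cK$ has $\sigma(S)<(1+\gamma/2)n$. This gives the claim for $n>2/\gamma$.

Next take $a=0$. The expected number of nonempty sets with $n\le2/\gamma$ and $\sigma(S)\ge n$ is at most a constant $C_0$. With probability at least $1/2$, there are at most $2C_0$ of them. Let $E$ be their union. The two events occur together with positive probability. ∎

### A.2 Proof of main theorems

**Proof of Theorem 1.** If $\eta_\tau>0$, use (1) and take $\delta_d=\Phi(\epsilon_d)$. Lemmas 2 and 3 give $F_\tau<\infty$. We turn to the lower bounds.

*The problem.* For each domain, write $\epsilon_d=w\log k+(1-w)\log(k+1)$ with an integer $k\ge1$ and $w\in[0,1]$. Assign to that domain two partitions, with block sizes $k$ and $k+1$ and weights $w$ and $1-w$. Take the four partitions from Lemma 4.

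Known classes have uniform priors. A domain picks one of its partitions $\Pi$ with probability $w_\Pi$ and reveals $\Pi$ and the block containing $Y$. The unknown class has a symbol of its own. Predicting uniformly on the revealed block gives $\ell_d(y)=\epsilon_d$. Writing $k_\Pi$ for the block size of $\Pi$, we also have
$$\sum_\Pi w_\Pi(1-1/k_\Pi)=\Phi(\epsilon_s)+\Phi(\epsilon_t).\tag{4}$$

*A pointwise inequality.* Consider a $\tau$-aligned model of finite cost $H$. Treat blocks of different partitions as distinct. For $B\in\Pi$, let $u(B,z)$ be $w_\Pi$ times the density of the encoder's output on input $B$, with respect to a common dominating measure.

The density $v_d(y,z)$ of $P_d(Z\mid Y=y)$ is the sum of $u(B,z)$ over the two blocks of domain $d$ that contain $y$. Put $v=\max(v_s,v_t)$. Then $u(B,z)\le v(y,z)$ for $y\in B$, and $\int v(y,z)\,dz\le1+\tau$.

Fix $z$ and drop it from the notation. Define
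$$S=\{y\in\mathcal Y^s\setminus E:\ h(y\mid z)\ge1/(cK)\},\qquad S_r=\{y\in S:v(y)>r\}.$$
Then $|S|\le cK$. With maxima over empty sets equal to zero, Lemma 4 gives
$$\begin{aligned}
\sum_B(|B\cap S|-1)_+\,u(B)&\le\sum_B\Big(\sum_{y\in B\cap S}v(y)-\max_{y\in B\cap S}v(y)\Big)=\int_0^\infty\sigma(S_r)\,dr\\
&\le(1+\gamma)\sum_{y\in S}v(y)-\max_{y\in S}v(y)\\
&\le(1+\gamma)\sum_yv(y)-\max_yv(y).
\end{aligned}$$
Here and below, $y$ ranges over known classes. We also have $|B|-1\le(|B\cap S|-1)_++|B\setminus S|$ and $\max_yv(y)\ge\sum_yh(y\mid z)v_t(y)$. Therefore
$$\sum_B(|B|-1)u(B)\le(1+\gamma)\sum_yv(y)-\sum_yh(y\mid z)v_t(y)+\sum_{y\notin S}\big(v_s(y)+v_t(y)\big).$$

*Integration.* Integrate over $z$ and divide by $K$.

- The left side becomes (4).
- The first term on the right becomes at most $(1+\gamma)(1+\tau)\le1+\tau+2\gamma$.
- The subtracted term becomes the mean of $h(Y\mid Z)$ on known target classes. It is at least $2^{-H}$ by Jensen's inequality.
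- The last term becomes at most $2H/\log(cK)+2C/K$, by Markov's inequality in each domain.

We conclude that
$$2^{-H}\le\eta_\tau+2\gamma+\frac{2H}{\log(cK)}+\frac{2C}{K}.\tag{5}$$

If $F_\tau<\infty$, apply (5) to models with $H\le F_\tau+\gamma$. Letting $K\to\infty$ and then $\gamma\to0$ gives $2^{-F_\tau}\le\eta_\tau$. This proves parts 1 and 2.

If $\eta_\tau<0$, then (5) gives $H\ge(|\eta_\tau|/2-\gamma-C/K)\log(cK)$. Taking $\gamma=|\eta_\tau|/12$ and $K$ large proves part 3. ∎

**Proof of Theorem 2.** Use (3) with $\delta_d=\Phi(\epsilon_d)$. The upper bound follows from the identity
$$\delta_sV_s+\delta_tV_t=\frac{\delta_s\epsilon_t+\delta_t\epsilon_s}{\eta}.$$

For the lower bound, let the known label $Y=(Y_1,Y_2)$ be uniform on $\{1,\dots,L\}^2$, where $L\ge2$ and $\log L\ge\max_d\epsilon_d$. The source reveals $Y$, except that it erases $Y_1$ with probability $\epsilon_s/\log L$. The target instead erases $Y_2$, with probability $\epsilon_t/\log L$. The unknown class has its own symbol. This problem has level $(\epsilon_s,\epsilon_t)$.

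Under exact alignment, $(Y,Z)$ has the same law in both domains on the known classes. Applying data processing once in each domain gives
$$H(Y\mid Z)=H(Y_1\mid Z)+H(Y_2\mid Y_1,Z)\ge H(Y_1\mid X_s)+H(Y_2\mid Y_1,X_t)=\epsilon_s+\epsilon_t .$$
The cost of any classifier is at least $H(Y\mid Z)$. ∎

**Proof of Theorem 3.** Here $\eta=1-(\epsilon_s+\epsilon_t)/2$, so the lower bound is part 1 of Theorem 1.

For the upper bound, use the rule of Lemma 1(b) in both domains, with $\tau=0$ and classifier $h_2$. For a known $y$, define
$$\kappa_d(y)=\mathbb E\Big[\mathbf 1\{G\ne y\}\log\frac{1-Q(G)}{Q(y)}\Big]\ge0 .$$
The lemma gives $2\delta_d(y)+\kappa_d(y)/8\le\epsilon_d\le1$. Hence
$$\delta_d(y)\le\epsilon_d/2\le\tfrac12,\qquad\kappa_d(y)\le8\big(1-2\delta_d(y)\big).\tag{6}$$
Take $\delta_d=\epsilon_d/2$. Then $1-p\ge\eta$, so the trail length satisfies $\mathbb En\le1/\eta$.

The probability that $h_2$ retraces the trail gives
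$$\log\frac1{h_2(y_0\mid Z)}\le1+\log\frac1{\pi(n)}+\sum_{k=1}^n\log\frac{1-Q_k(y_k)}{Q_k(y_{k-1})}.$$
The middle term has mean at most
$$\log(1+1/\eta)+\eta^{-1}\log(1+\eta)\le\log(1/\eta)+1+\log e .$$

Let $W$ be the largest mean of the part of the sum that remains after a step, maximized over that step's domain and final label. It is finite because each further term has bounded mean and the length has geometric tails. Nothing remains after $unk$, so we may take a maximizer $(d,y)$ with $y$ known. There,
$$(1-\delta_d(y))W\le\kappa_{\bar d}(y)+\delta_{\bar d}(y)W .$$
By (6), $\kappa_{\bar d}(y)\le16(1-\delta_d(y)-\delta_{\bar d}(y))$. The last factor is positive, so $W\le16$.

By (6) again, the whole sum has mean at most
$$\sum_d\big(\kappa_d(y_0)+16\,\delta_d(y_0)\big)\le16 .$$
The cost is therefore at most $\log(1/\eta)+18+\log e<\log(1/\eta)+20$. ∎

**Proof of Corollaries 1 and 2.** Use Lemma 1(a) with $k=1$. It gives $\delta_d(y)\le\ell_d(y)/2$ for every label, including $unk$. With $\delta_s=\delta_t=\epsilon/2$, we have $V_s=V_t=\epsilon/(1-\epsilon)$. Thus (3) is at most $\theta(\ell_s(y)+\ell_t(y))$, where $\ell_s(unk)=0$. Averaging over the target labels proves Corollary 1.

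For Corollary 2, take $q_d$ to be the Bayes posteriors and average over the labels. This gives
$$H(Y\mid Z)\le\theta\big(H(Y\mid X_s)+H(Y\mid X_t)\big),$$
which rearranges to the claim. The bound also holds if $I_\cap$ is defined using finite-valued garblings, because $I(Y;Z)$ is the supremum over finite quantizations of $Z$. ∎

**Proof of Proposition 1.** Let the known classes be uniform and the source noiseless. With probability $1-\epsilon$, the target reveals $Y$. Otherwise it reveals the unordered pair $\{Y,Y'\}$, where $Y'$ is uniform among the other known classes. This problem has level $(0,\epsilon)$.

Let $A$ be any hard label computed from the target features, so $A$ takes at most $K+1$ values. On the event that a pair is revealed, $Y$ and $Y'$ are exchangeable given $A$. Conditionally on this event,
$$2H(Y\mid A)\ge H(Y,Y'\mid A)\ge\log\frac{K(K-1)}{K+1}\ge\log(K-2).$$
The event has probability $\epsilon$, and conditioning reduces entropy. Any representation computed from $A$ therefore has $H(Y\mid Z)\ge\frac\epsilon2\log(K-2)$. ∎
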